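# The Third-Order Term of AWGN Energy-Harvesting Channels with Sublinearly Growing Coherence Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the additive white Gaussian noise (AWGN) energy-harvesting (EH) channel with an infinite battery. The energy arrivals are known causally at the transmitter only. They are constant on blocks of length $L$ and i.i.d. across blocks, with mean $P$, variance $\sigma^2>0$ and finite third moment. Suppose that $L\to\infty$ and $L=o(n)$, where $n$ is the blocklength. In this regime, earlier work determined the order of the second-order term but not its coefficient. For every fixed average error probability in $(0,1)$, we determine both the second- and third-order terms of the logarithm of the maximum code size. The third-order term is
$$-\frac{\sigma^2L}{4(1+P)^2}\Big(2\ln\frac nL+\max\Big\{\ln\frac n{L^2},0\Big\}\Big)\ \text{nats},$$
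so it changes form at $L=\sqrt n$. It is achieved by steering the battery like a Bessel bridge, using a forecast of the harvest tuned to the target error probability.

## I. Introduction

An EH transmitter collects energy $E_i\ge0$ at time $i$ and stores it in an unlimited, initially empty battery. Its symbols must therefore obey
$$\sum_{i=1}^l X_i^2\le\sum_{i=1}^lE_i\qquad(1\le l\le n).\tag{1}$$
The receiver observes $Y_i=X_i+Z_i$, where the $Z_i$ are independent standard normal variables. For i.i.d. arrivals with mean $P$, Ozel and Ulukus [1] showed that the capacity is $\mathrm C(P)=\frac12\ln(1+P)$.

Energy sources usually vary much more slowly than the symbols they power. Fong, Tan and Özgür [2] modeled this by holding each arrival fixed for $L$ channel uses, where $L$ is called the coherence time. Let $M^*_{n,\varepsilon}$ be the maximum code size at error probability $\varepsilon$. For $L=o(n)$, their main theorem places $\ln M^*_{n,\varepsilon}-n\mathrm C(P)$ between two different multiples of $\sqrt{nL}$. We close this gap for growing $L$ and identify the next term.

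### A. Main Contribution

Under the moment assumption of [2], and for nonconstant arrivals with $\omega(1)=L=o(n)$, Theorem 1 gives $\ln M^*_{n,\varepsilon}$ up to $o(L\ln(n/L))$. The proof has three parts.

1. We reduce coding to online power control with this accuracy, although the receiver does not know the powers used.
2. We construct a power control policy tuned to the realizations on which decoding is close to failing. Only these realizations affect the third-order term.
3. We prove that no causal policy does better on those realizations.

### B. Related Work

Without harvesting, the second-order term of the AWGN channel was found in [3], [4], and the third-order term is $\frac12\ln n$ [3], [5]. Finite blocklength bounds for i.i.d. energy arrivals appear in [6], [7].

The closest works are [2] and the paper of Fong, Yang and Yener [8], which refines save-and-transmit and analyzes best-effort transmission under block arrivals. Neither obtains matching second-order coefficients. The converse half of our second-order term is already contained in the non-asymptotic converse lemma of [2]. Long-run throughput with block arrivals and a finite battery is studied in [9].

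Several of our ideas have precedents. Auxiliary output distributions mixed over a net are used in [4], [10]. Our treatment of energy shortages is a variant of best-effort transmission [1], [8]. Battery-dependent drifts appear in [11], and logarithmic losses are familiar in online allocation [12]. The connection between quadratic control costs and conditioned diffusions [13] suggested our policy.

### C. Paper Outline

Section II defines the channel and Section III states the result. Section IV derives it from four lemmas. Section V proves the two lemmas about codes, and Section VI proves the two about power control. Section VII concludes. Technical estimates are deferred to the appendices.

### D. Notation

Logarithms are natural. We write $x^\pm=\max\{\pm x,0\}$ and $\ln^+x=(\ln x)^+$. The standard normal cdf is $\Phi$, and $\phi_n$ is the standard normal density on $\mathbb R^n$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. For a random variable and finite $p$, $\|\cdot\|_p$ is the $L^p$ norm.

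Limits are taken as $\min\{L,n/L\}\to\infty$, and inequalities are asserted once this minimum is large enough. The letter $K$ denotes constants that may change from line to line and do not depend on $n$ or $L$.

## II. The AWGN EH Channel with Block Energy Arrival

### A. Problem formulation

Block $k$ consists of the times $(k-1)L+1,\dots,kL$. The arrivals are equal within each block and i.i.d. across blocks. Their common law is fixed and satisfies
$$E_1\ge0,\qquad \mathbb E[E_1]=P,\qquad \mathrm{Var}[E_1]=\sigma^2>0,\qquad \mathbb E[E_1^3]<\infty.\tag{2}$$
The message $W$ is uniform on $\{1,\dots,M\}$. The message, the arrivals and the noise are mutually independent.

### B. Standard definitions

**Definition 1.** An $(n,M)$-code consists of encoders $X_i=f_i(W,E^i)$ satisfying (1) and a decoder $\hat W=\varphi(Y^n)$. The largest $M$ for which some such code has $\Pr\{\hat W\ne W\}\le\varepsilon$ is denoted by $M^*_{n,\varepsilon}$.

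**Definition 2.** The second-order coding rate is $V_\varepsilon=\liminf\,(\ln M^*_{n,\varepsilon}-n\mathrm C(P))/\sqrt{nL}$.

## III. Main Result

### A. When $L$ grows sublinearly in $n$

**Theorem 1.** *Assume (2), fix $\varepsilon\in(0,1)$, and let $\omega(1)=L=o(n)$. Then*
$$\begin{aligned}\ln M^*_{n,\varepsilon}={}&n\mathrm C(P)+\frac{\sqrt{n\big(L\sigma^2+2P(P+2)\big)}}{2(1+P)}\,\Phi^{-1}(\varepsilon)\\&-\frac{\sigma^2L}{4(1+P)^2}\Big(2\ln\frac nL+\ln^+\frac n{L^2}\Big)+o\Big(L\ln\frac nL\Big).\end{aligned}\tag{3}$$

The following corollary is immediate.

**Corollary 1.** *Under the same assumptions, $V_\varepsilon=\frac{\sigma}{2(1+P)}\Phi^{-1}(\varepsilon)$. If $L=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$, the third-order term is asymptotic to*
$$-\frac{\sigma^2}{4(1+P)^2}\max\{3-4\gamma,\;2-2\gamma\}\,n^\gamma\ln n.$$

### B. Remarks on Theorem 1

**Remark 1.** The third-order term is negative and does not depend on $\varepsilon$. It also dominates $\ln n$, the order of the third term without harvesting.

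**Remark 2.** The upper bound $V_\varepsilon^+$ displayed in [2, Th. 1] has $\sqrt{2P^2+\mathbb E[E_1^2]}$ in place of our $\sigma$. By Corollary 1, that expression is not a valid upper bound when $L\to\infty$ and $\varepsilon<1/2$. The converse lemma from which it was derived yields $\sigma$ in this limit and agrees with (3).

**Remark 3.** The following heuristic, which is not used in the proof, explains the two logarithms. Let $N=n/L$. By concavity of $\mathrm C$, varying the power has a quadratic cost.

A random walk bridge of length $N$ stays positive with probability about $1/N$. Forcing the battery to do so costs $2\ln N$ in normalized units. Adjusting the power to each new arrival costs a further $1/t$ when $t$ blocks remain.

However, when decoding is close to failing, the total harvest is determined in advance up to the channel noise. This noise has the variance of about $N/L$ arrivals. Adjustments are therefore needed only in the last $N/L$ blocks, and they cost $\ln^+(N/L)$.

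## IV. Proof of Theorem 1

For fixed $L$, $M^*_{n,\varepsilon}$ is nondecreasing in $n$. Changing $n$ by at most $2L$ changes the explicit terms of (3) by $O(L)$. We may therefore assume that $N=n/L$ is an even integer. Put
$$\alpha=\frac{\sigma}{2(1+P)},\qquad\mu=\frac P\sigma,\qquad\xi_k=\frac{E_{kL}-P}\sigma\ge-\mu,\qquad S_k=\sum_{i\le k}\xi_i.$$
Let $Z'_1,\dots,Z'_n$ be i.i.d. standard normal and independent of $(W,E^n)$. Define
$$\zeta=\frac1{\sigma L}\sum_{i=1}^n\Big(2\sqrt PZ_i'-P\big((Z_i')^2-1\big)\Big),\qquad s^2=\mathrm{Var}[\zeta]=\frac{2P(P+2)N}{\sigma^2L},\qquad G=S_N+\zeta,$$
$$r=\sqrt{N+s^2}\,\Phi^{-1}(\varepsilon),\qquad\nu=\lceil\max\{s^2,\ln^2N\}\rceil,\qquad\kappa=2\ln N+\ln\nu.$$
Then $\nu=o(N)$, $\kappa\le3\ln N$ and $\ln\nu=\ln^+(N/L)+o(\ln N)$. With $\varrho(M)=(\ln M-n\mathrm C(P))/(\alpha L)$, the theorem is equivalent to
$$\varrho(M^*_{n,\varepsilon})=r-\alpha\kappa+o(\ln N).\tag{4}$$

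Write $\pi_N=(\ln N)/\sqrt N$ and $I_R=[r-R\ln N,\,r+R\ln N]$. The variable $G$ is a sum of $N$ i.i.d. terms with bounded third moments and variance at least one. By the Berry–Esseen theorem, for each fixed real $y$,
$$\Pr\{G\le r+y\ln N\}=\varepsilon+(c_\varepsilon y+o(1))\pi_N,\qquad c_\varepsilon=\Phi'(\Phi^{-1}(\varepsilon))>0.\tag{5}$$
The same theorem gives, for every interval $J$ of length $|J|\ge1$,
$$\Pr\{S_{N/2}\in J\}\le K|J|/\sqrt N.\tag{6}$$

**Definition 3.** A *policy* is a vector $u=(u_1,\dots,u_N)$ in which $u_k\ge-\mu$ is a function of $(W,\xi_1,\dots,\xi_k)$ and
$$b_k\triangleq S_k-\sum_{i\le k}u_i\ge0\qquad(0\le k\le N).$$
It represents the power $P+\sigma u_k$ in block $k$, and $b_k$ is the normalized battery level.

We group the blocks into *frames* whose lengths shrink geometrically toward both ends. Let
$$\delta=\max\{L^{-1/2},1/\ln N\},\qquad H=\lceil\ln^4N\rceil,\qquad m'=\lceil\delta^{-1}\ln(N/2H)\rceil,\qquad m=2m'+2.$$
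Set $k_0=0$ and $k_{i+1}=\lfloor H(N/2H)^{i/m'}\rfloor$ for $0\le i\le m'$, and extend by $k_{m-j}=N-k_j$. Frame $j$ consists of the $h_j=k_j-k_{j-1}$ blocks in $(k_{j-1},k_j]$. With $\tau_j=k_j(N-k_j)/N$,
$$h_1=h_m=H,\qquad h_j=\Theta(\delta\tau_j)\ \ (1<j<m),\qquad\min_jh_j\ge\frac{\ln^3N}K,\qquad m=O(\sqrt L\ln N).\tag{7}$$
Let $\bar u\in\mathbb R^N$ be obtained by averaging $u$ over each frame. This is an orthogonal projection.

The first two lemmas pass between codes and policies. Their $o(\ln N)$ terms are deterministic.

**Lemma 1.** *There is a constant $K_0\ge\max\{2,\alpha\}$, depending only on $P$ and $\sigma$, with the following property. Let $u$ be a policy that does not depend on $W$ and has all $u_k\le1$. Put*
$$\Lambda_1=2b_N+\begin{cases}\alpha\|\bar u\|^2+K_0\|u-\bar u\|^2&\text{if }\|u\|^2\le4\ln N,\\K_0\|u\|^2&\text{otherwise.}\end{cases}$$
*For every $M$, some $(n,M)$-code has error probability at most*
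$$\Pr\{G-\Lambda_1\le\varrho(M)+o(\ln N)\}+o(\pi_N).$$

**Lemma 2.** *For every $(n,M)$-code there is a policy such that, with $\Lambda_2=b_N/2+\alpha\min\{\|\bar u\|^2,4\ln N\}$,*
$$\Pr\{\hat W=W\}\le\Pr\{G-\Lambda_2\ge\varrho(M)-o(\ln N)\}+o(\pi_N).$$

The next two lemmas identify $\kappa$ as the optimal quadratic cost when $G$ is near $r$.

**Lemma 3.** *For each $\eta>0$ there are policies as in Lemma 1 and a constant $K_1$ such that, for every fixed $R\ge1$,*
$$\Pr\big\{G\in I_R\text{ and }\big(\|u\|^2>\kappa+\eta\ln N\text{ or }b_N>\eta\ln N\big)\big\}=o(\pi_N),\tag{8}$$
$$\Pr\big\{R\ln N<G-r\le K_0(\|u\|^2+b_N)\big\}\le K_1R^{-1/2}\pi_N.\tag{9}$$

**Lemma 4.** *For every sequence of policies and all fixed $\eta>0$ and $R\ge1$,*
$$\Pr\{G\in I_R,\ \|\bar u\|^2<\kappa-\eta\ln N,\ b_N\le\ln^2N\}=o(\pi_N).$$

*Proof of Theorem 1.* Fix $\eta\in(0,1)$.

**Achievability.** Take the policies of Lemma 3 and fix $R\ge1$. By (8) and Lemma 4, outside an event of probability $o(\pi_N)$, the condition $G\in I_R$ implies
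$$b_N\le\eta\ln N,\qquad\kappa-\eta\ln N\le\|\bar u\|^2\le\|u\|^2\le\kappa+\eta\ln N.$$
Pythagoras' theorem then gives $\|u-\bar u\|^2\le2\eta\ln N$. Hence $\Lambda_1\le\alpha\kappa+K_2\eta\ln N$, where $K_2=2+\alpha+2K_0$.

Choose the largest $M$ with $\varrho(M)\le r-\alpha\kappa-(K_2+2)\eta\ln N$. Up to probability $o(\pi_N)$, the event in Lemma 1 forces either $G\le r-\eta\ln N$ or $R\ln N<G-r\le\Lambda_1$. Since $\Lambda_1\le K_0(\|u\|^2+b_N)$, (5) and (9) bound the error probability by
$$\varepsilon-\big(c_\varepsilon\eta-K_1R^{-1/2}-o(1)\big)\pi_N.$$
This is less than $\varepsilon$ when $R$ is a large enough constant.

**Converse.** Consider codes with $\varrho(M)\ge r-\alpha\kappa+3\eta\ln N$. Since $\Lambda_2\ge0$, the event in Lemma 2 implies either $G>r+\eta\ln N$, or
$$G\in I_{3\alpha+1}\quad\text{and}\quad\Lambda_2<\alpha\kappa-\eta\ln N.$$
In the second case $b_N\le6\alpha\ln N$ and $\|\bar u\|^2<\kappa-(\eta/\alpha)\ln N$, so this case has probability $o(\pi_N)$ by Lemma 4. By (5),
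$$\Pr\{\hat W=W\}\le1-\varepsilon-(c_\varepsilon\eta-o(1))\pi_N<1-\varepsilon.$$

Letting $\eta\to0$ in the two bounds proves (4). ∎

## V. Proofs of Lemmas 1 and 2 via a Net of Output Distributions

### A. Prerequisites

For i.i.d. standard normal $U_i$, a deterministic vector $v$ and $x>0$,
$$\Pr\Big\{\max_l\Big|\sum_{i\le l}v_i(U_i^2-1)\Big|>2\|v\|\sqrt x+2\|v\|_\infty x\Big\}\le2e^{-x}.\tag{10}$$
As in [14, Lemma 1], this follows from $\ln\mathbb E[e^{t(U_1^2-1)}]\le t^2/(1-2|t|)$ for $|t|<1/2$, with Doob's maximal inequality in place of Markov's.

Let $\mathcal A$ be the set of $a\in\mathbb R^N$ with $\|a\|^2\le4\ln N$ that are constant on frames and whose value on frame $j$ lies in $(Lh_j)^{-1/2}\mathbb Z$. Its elements correspond to the points $z\in\mathbb Z^m$ with $\|z\|^2\le4L\ln N$. Therefore
$$|\mathcal A|\le N^4\Big(\sum_{z\in\mathbb Z}e^{-z^2/L}\Big)^m\le N^4(1+\sqrt{\pi L})^m.$$
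By (7),
$$\ln|\mathcal A|+m+\ln n=o(L\ln N),\qquad\max_{a\in\mathcal A}\|a\|_\infty\to0.\tag{11}$$
A frame-constant vector of squared norm at most $4\ln N$ can be rounded toward zero to an element of $\mathcal A$. The squared rounding error is at most $m/L=o(\ln N)$.

For $a\in\mathcal A$ and a time $i$ in block $k$, let $q_i=P+\sigma a_k$. Let $Q_a$ be the density of independent centered normal variables with variances $1+q_i$, and put
$$\imath_a=\ln\frac{\phi_n(Y^n-X^n)}{Q_a(Y^n)}.$$

**Lemma 5.** *Suppose that $X^n$ satisfies (1), that $a\in\mathcal A$ is random, and that $(W,E^n,X^n,a)$ is independent of $Z^n$. Define $u^X$ by letting $L(P+\sigma u^X_k)$ be the energy of $X^n$ in block $k$, and put $b^X=S_N-\sum_ku_k^X\ge0$. Then $\zeta$ can be constructed so that, with probability $1-O(N^{-1/2})$,*
$$\Big|\frac{\imath_a-n\mathrm C(P)}{\alpha L}-\Big(G-b^X-2\alpha\langle a,\bar u^X\rangle+\alpha\|a\|^2\Big)\Big|\le o(1)\big(\ln N+b^X+\|a\|\|\bar u^X\|\big).$$
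*The $o(1)$ is deterministic, and the bounds are uniform in $X^n$ and $a$.*

The proof is in Appendix A.

### B. Proof of Lemma 1

**Codebook Construction.** Let $\mathcal U$ be the set of $U\in\mathbb R^n$ with $\|U\|^2\ge n-1$ and $\sum_{i\le l}(U_i^2-1)\le0$ for all $l$. We bound its Gaussian measure by the classical cyclic shift argument [15]. A real sequence with nonpositive sum has a cyclic shift whose partial sums are all nonpositive: start just after a maximal partial sum. Hence a standard normal vector satisfies
$$\Pr\{U\in\mathcal U\}\ge n^{-1}\Pr\{n-1\le\|U\|^2\le n\}\ge n^{-2}.$$
Draw $M$ independent codewords from the standard normal law conditioned on $\mathcal U$.

**Encoding.** Let $U$ be the codeword of $W$, and put $p_i=P+\sigma u_k\in[0,P+\sigma]$ for $i$ in block $k$. The encoder tries to send $X_i^\circ=\sqrt{p_i}\,U_i$. If energy is insufficient, it keeps the sign and uses all the available energy. Thus (1) always holds.

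We have $\sum_{i\le l}p_i\le\sum_{i\le l}E_i$ at block ends, and hence for all $l$ by linear interpolation. The battery is empty at the last shortage. Together with the definition of $\mathcal U$, this gives
$$\|X^n-X^\circ\|^2\le\sum_i\big((X_i^\circ)^2-X_i^2\big)\le\Delta\triangleq\max_l\Big|\sum_{i\le l}(p_i-P)(U_i^2-1)\Big|.\tag{12}$$

**Threshold Decoding.** For a codeword $U$ and $a\in\mathcal A$, let $X^a_i=\sqrt{q_i}\,U_i$ and $\Psi_a=\phi_n(Y^n-X^a)/Q_a(Y^n)$. The decoder looks for a unique codeword with $\max_a\Psi_a>Mn^3|\mathcal A|$.

For each fixed output, $\Psi_a$ has mean one under the unconditioned normal law of $U$. It therefore has mean at most $n^2$ for a wrong codeword. By Markov's inequality and the union bound, some wrong codeword passes with probability at most $1/n$.

**Analyzing the Transmitted Codeword.** Condition on $E^n$. Let $a$ be the rounding of $\bar u$ if $\|u\|^2\le4\ln N$, and let $a=0$ otherwise. Put $\Xi=\ln N+\|u\|^2$ and $x=4\ln n+2m=o(L\ln N)$.

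Fix a $\frac12$-net, of size at most $5^m$, of the frame-constant unit vectors $v\in\mathbb R^N$. By (7), these satisfy $\|v\|_\infty\le1/\ln N$. Apply (10) to the weights $p_i-P$, to the weights $(p_i-q_i)^2$, and to the weights $v_{\lceil i/L\rceil}p_i$ for every $v$ in the net. Even after conditioning on $\mathcal U$, all these bounds hold with probability $1-O(n^{-2})$. Combined with (12), they give
$$\begin{aligned}\Delta&\le K(\sqrt{Lx}\,\|u\|+x)=o(L)\,\Xi,\\
b^X&\le b_N+(P+2\Delta)/(\sigma L)=b_N+o(1)\,\Xi,\\
\|X^n-X^a\|^2&\le2\Delta+2\sum_i(p_i-q_i)^2U_i^2/q_i\le KL\|u-a\|^2+o(L)\,\Xi,\\
\|a\|\,\|\bar u^X-\bar u\|&\le K\sqrt{\ln N}\Big(\sqrt{x/L}+\frac{x+\Delta}{L\ln N}\Big)=o(1)\,\Xi.\end{aligned}$$
Here $K$ depends only on $P$ and $\sigma$.

The noise is independent of $X^n-X^a$. So, with probability at least $1-1/N$,
$$\ln\Psi_a=\imath_a-\langle Z^n,X^n-X^a\rangle-\tfrac12\|X^n-X^a\|^2\ge\imath_a-\|X^n-X^a\|^2-\ln N.$$
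Lemma 5 now shows that, with probability $1-O(N^{-1/2})$,
$$\frac{\ln\Psi_a-n\mathrm C(P)}{\alpha L}\ge G-2b_N-2\alpha\langle a,\bar u\rangle+\alpha\|a\|^2-K\|u-a\|^2-o(1)\,\Xi.$$
For either choice of $a$, the right side is at least $G-\Lambda_1-o(\ln N)$ when $K_0\ge K+1$. By (11), the normalized decoding threshold is $\varrho(M)+o(\ln N)$. The claimed bound thus holds on average over codebooks, and hence for some codebook. ∎

### C. Proof of Lemma 2

Let $Q=|\mathcal A|^{-1}\sum_aQ_a$. Integrating over the disjoint decoding regions gives
$$\Pr\{\hat W=W,\ \phi_n(Y^n-X^n)\le MQ(Y^n)/N\}\le1/N.$$
Since $Q\ge Q_a/|\mathcal A|$ for all $a$, every random $a\in\mathcal A$ satisfies
$$\Pr\{\hat W=W\}\le\Pr\{\imath_a\ge\ln M-\ln(N|\mathcal A|)\}+1/N.\tag{13}$$

The vector $u=u^X$ is a policy, with $b_N=b^X$. Project $\bar u$ onto the ball of radius $2\sqrt{\ln N}$, and let $a$ be the rounding of the result. Consider
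$$2\langle a,\bar u\rangle-\|a\|^2-o(1)\|a\|\|\bar u\|.$$
If $\bar u$ lies in the ball, this is at least $\|\bar u\|^2-o(\ln N)$. Otherwise it is at least $(4-o(1))\sqrt{\ln N}\|\bar u\|-4\ln N\ge(4-o(1))\ln N$. Lemma 5 therefore gives
$$(\imath_a-n\mathrm C(P))/(\alpha L)\le G-\Lambda_2+o(\ln N)$$
with probability $1-O(N^{-1/2})$. Substituting in (13) and using (11) completes the proof. ∎

## VI. Proofs of Lemmas 3 and 4 via a Random Walk Bridge

### A. Prerequisites

Fix $R\ge1$. We replace the noise $\zeta$ by $\nu$ fictitious arrivals. Let $\xi_{N+1},\dots,\xi_{N+\nu}$ be further independent copies of $\xi_1$, and define
$$\mathbb Q=\Pr\{\,\cdot\mid S_{N+\nu}\in I_R\}.$$
The symbols $O_p$ and $o_p$ denote orders in $\mathbb Q$-probability. A *half-function* is a nonnegative function of $(\xi_k)_{k\le N/2}$ alone, or of $(\xi_k)_{k>N/2}$ alone. The next lemma is proved in Appendix B.

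**Lemma 6.**

*(a) Every half-function $F$ satisfies $\mathbb E_{\mathbb Q}[F]\le K\mathbb E[F]$.*

*(b) If the events $\mathcal E$ are determined by $(W,\xi_1,\dots,\xi_N)$ and $\mathbb Q(\mathcal E)\to0$, then $\Pr(\mathcal E\cap\{G\in I_R\})=o(\pi_N)$.*

For a policy and $0\le k<N$, put
$$t_k=N-k,\quad T_k=t_k+\nu,\quad c_k=\frac\nu{T_k},\quad\theta_k=\frac{S_{N+\nu}-S_k}{T_k},\quad\beta_k=\frac{b_k}{t_k},\quad\lambda_k=\beta_k+\theta_k.$$
Let $\mathcal G_k$ be generated by $W$, by $\xi_1,\dots,\xi_k$, and by the unordered collection of the remaining $T_k$ increments. This is a filtration, and the conditioning event belongs to $\mathcal G_0$. Under $\mathbb Q$, given $\mathcal G_k$, the remaining increments are in uniformly random order and have average $\theta_k$.

We use two kinds of steps: the single blocks $1,\dots,N-1$, and the frames $2,\dots,m-1$. In both cases step $j$ has length $h_j$, and the subscripts $j-1$ and $j$ on the quantities above refer to its two endpoints. Let $\bar u_j$ be the average of $u$ over the step, and define
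$$D_j=S_j-S_{j-1}-h_j\theta_{j-1},\qquad w_j=\bar u_j-\lambda_{j-1}.$$
The $D_j$ are martingale differences under $\mathbb Q$. Direct substitution gives
$$\theta_j=\theta_{j-1}-\frac{D_j}{T_j},\qquad\beta_j=\beta_{j-1}+\frac{D_j-h_jw_j}{t_j}.\tag{14}$$
Hence $\lambda_j=\lambda_{j-1}+(c_jD_j-h_jw_j)/t_j$. Squaring yields the identity on which both lemmas rest:
$$h_j\bar u_j^2+t_j\lambda_j^2-t_{j-1}\lambda_{j-1}^2=h_jw_j^2+\frac{(c_jD_j-h_jw_j)^2}{t_j}+2\lambda_{j-1}c_jD_j.\tag{15}$$

Split a sum of $h$ specified increments at $N/2$. By Lemma 6(a) and the Marcinkiewicz–Zygmund inequality, its $L^3(\mathbb Q)$ norm is at most $K\sqrt h$. In particular,
$$\mathbb E_{\mathbb Q}|\theta_k|^3\le KT_k^{-3/2},\qquad\mathbb E_{\mathbb Q}|D_j|^3\le Kh_j^{3/2}.\tag{16}$$

**Lemma 7.** *For either kind of step, let the weights $v_j$ be predictable.*

*(a) $\sum v_jD_j=O_p\big((1+\sum h_jv_j^2)^{2/3}\big)$.*

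*(b) If $0\le h_jv_j\le K$ and $\sum h_jv_j=O_p(\ln N)$, then $\sum v_jD_j^2=\sum h_jv_j+o_p(\ln N)$.*

The proof is in Appendix C. Take $v_j=c_j^2/t_j$ in (b), and compare $\sum h_jv_j$ with $\int\nu^2t^{-1}(t+\nu)^{-2}\,dt$. The range of integration is $[1,N]$ for single blocks and $[H,N-H]$ for frames. In both cases we obtain
$$\sum c_j^2D_j^2/t_j=\ln\nu+o_p(\ln N).\tag{17}$$

### B. Proof of Lemma 3

Here the steps are single blocks.

**Constructing the Policy.** Let $\psi(A)=\mathbb E[((|Z_1|-A)^+)^2]$. Fix $A\ge1$ so large that $(\sqrt2+6\sqrt{\psi(A)})^2<2+\eta$. Let $\hat\theta_k$ be $(r-S_k)/T_k$ clipped to $[-A/\sqrt{T_k},A/\sqrt{T_k}]$. This is a causal forecast of $\theta_k$. Put
$$B=\max\{100(\mu+1),2/\mu\},\qquad g_k=\frac1{b_k+B},$$
and define
$$u_k=\min\{\beta_{k-1}+\hat\theta_{k-1}-g_{k-1},\ b_{k-1}+\xi_k\}.$$
Since $\nu\to\infty$, we have $|\hat\theta_k|\le\min\{1,\mu\}/2$, so $u_k\ge-\mu$. The battery evolves as
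$$b_k=\big(b_{k-1}-\beta_{k-1}+g_{k-1}-\hat\theta_{k-1}+\xi_k\big)^+.\tag{18}$$
The drift $g_k-\beta_k$ imitates the drift $1/b-b/t$ of a three-dimensional Bessel bridge.

Write $u_k=\beta_{k-1}+\hat\theta_{k-1}-g_{k-1}-\ell_k$ with $\ell_k\ge0$. Then $\ell_k\le(\mu+1-b_{k-1}/2)^+$ for $k<N$, and $\ell_N\le\mu+1$. Hence
$$\|\ell\|^2\le K\Big(1+\sum_{k<N}g_k^{5/2}\Big).\tag{19}$$

The policy claimed in the lemma is $u_k^\circ=\min\{u_k,1\}$, which does not depend on $R$. It satisfies $\|u^\circ\|\le\|u\|$. Because $u_k\le\beta_{k-1}+\frac12$ and $\beta_{N-1}=b_{N-1}$, its final battery level satisfies
$$b_N^\circ=b_N+\sum_k(u_k-1)^+\le|\xi_N|+2+\sum_{k<N}\min\{\beta_k^2,4\beta_k^3\}.\tag{20}$$

The following estimates are proved in Appendix D.

**Lemma 8.** *Each quantity below is at most a sum of two half-functions $F$ satisfying the stated bound under the unconditioned law:*

*(a) $\beta_k$, with $\|F\|_3\le K/\sqrt{t_k}$;*

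*(b) $\sum_{k<N}g_k^2$, with $\|F\|_2\le K\ln N$;*

*(c) $\sum_{k<N}g_k^{5/2}$, with $\|F\|_1\le K$.*

**Bounding the Tail.** We have $\sum\hat\theta_k^2\le K\ln N$. By (19), (20) and Lemma 8, $\|u^\circ\|^2+b_N^\circ$ is at most a sum of two half-functions $F$ with $\|F\|_{3/2}\le K\ln N$. Apply (6) to the half of $\xi_1,\dots,\xi_N$ on which $F$ does not depend, and then use Markov's inequality. For $y\ge1$ this gives
$$\Pr\{y\ln N<G-r\le(y+1)\ln N,\ 2K_0F\ge y\ln N\}\le Ky^{-3/2}\pi_N.$$
The constant does not depend on $R$. Summing over $y=R,R+1,\dots$ proves (9).

**Bounding the Forecast Error.** Let $e_k=\hat\theta_k-\theta_k$. Under $\mathbb Q$,
$$|e_k|\le\frac{R\ln N}{T_k}+\Big(|\theta_k|-\frac A{\sqrt{T_k}}\Big)^+.$$
The squares of the first terms sum to at most $R^2$, because $\nu\ge\ln^2N$. The squares of the second terms are $T^{-1}f(S'_T/\sqrt T)$, where $T=T_k$, $f(x)=((|x|-A)^+)^2$, and $S'_T$ is the sum of the last $T$ increments. By (16), the terms with $T>N/2$ sum to $O_p(1)$. The other terms sum to a half-function.

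We use the almost sure central limit theorem [16]. For i.i.d. increments with mean zero and variance one, and for bounded Lipschitz $f_0$, it states that
$$\frac1{\ln N}\sum_{T\le N}\frac1Tf_0(S_T/\sqrt T)\to\mathbb E[f_0(Z_1)]\quad\text{almost surely}.$$
Without conditioning, $(S'_T)$ has the law of $(S_T)$. Take $f_0=\min\{f,y\}$. The third moment bound gives $\mathbb E[(f-f_0)(S_T/\sqrt T)]\le K/\sqrt y$. Letting $y\to\infty$ and using Lemma 6(a), we obtain
$$\|e\|^2\le(\psi(A)+o_p(1))\ln N.\tag{21}$$

**Evaluating the Cost.** By Lemmas 6(a) and 8, $\|g\|^2$ and $\|\beta\|^2$ are $O_p(\ln N)$. Using also (19) and (20), the quantities $\sum g_k^{5/2}$, $\|\ell\|$, $b_{N-100}$, $u_N$ and $b_N^\circ$ are $O_p(1)$.

For $1\le k\le N-100$, put $x_k=g_{k-1}(D_k+g_{k-1}-e_{k-1}-\beta_{k-1})$. Since $D_k-e_{k-1}=\xi_k-\hat\theta_{k-1}$ and $g_k\beta_k\le1/t_k$, (18) gives
$$\frac{b_k+B}{b_{k-1}+B}\ge1+x_k,\qquad x_k\ge-(\mu+1)g_{k-1}-\frac1{t_{k-1}}\ge-\frac1{50}.$$
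In this range $\ln(1+x)\ge x-x^2/2-(x^-)^3$, and $\sum(x_k^-)^3=O_p(1)$. Telescoping yields
$$\sum x_k-\tfrac12\sum x_k^2\le O_p(1).$$
Lemma 7, with the Cauchy–Schwarz and triangle inequalities, gives
$$\sum x_k\ge\|g\|^2-\|g\|\|e\|-\ln N-o_p(\ln N),\qquad\sum x_k^2\le(\|g\|+\|e\|)^2+o_p(\ln N).$$
Consequently $(\|g\|-2\|e\|)^2\le2\ln N+5\|e\|^2+o_p(\ln N)$. Since $w_k=e_{k-1}-g_{k-1}-\ell_k$, (21) implies
$$\|w\|\le\big(\sqrt2+6\sqrt{\psi(A)}+o_p(1)\big)\sqrt{\ln N}.\tag{22}$$

Now sum (15) over $1\le k<N$, and use the following three facts.

- The initial term is $t_0\lambda_0^2=N\theta_0^2=O_p(1)$.
- The martingale term is $o_p(\ln N)$ by Lemma 7(a), because $\|\lambda\|^2=O_p(\ln N)$.
- We have $\sum w_k^2/t_k=O_p(1)$, because $g^2/t\le g^{5/2}+t^{-5}$, $\mathbb E_{\mathbb Q}[e_{k-1}^2]\le K/t_k$ and $\|\ell\|=O_p(1)$.

With (17), these give $\|u\|^2\le\|w\|^2+\ln\nu+o_p(\ln N)$. By (22) and the choice of $A$, $\mathbb Q\{\|u^\circ\|^2>\kappa+\eta\ln N\}\to0$. Since $b_N^\circ=O_p(1)$, Lemma 6(b) proves (8). ∎

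### C. Proof of Lemma 4

Here the steps are frames, and sums run over $1<j<m$. All estimates are asserted on the event $\{\|\bar u\|^2\le3\ln N,\ b_N\le\ln^2N\}$. By Lemma 6(b), it suffices to prove that $\|\bar u\|^2\ge\kappa-o_p(\ln N)$ there. Put $\Omega=\sum h_jw_j^2$.

**Separating the Cost of Uncertainty.** The last frame has length $H$, and
$$H\lambda_{m-1}=H\bar u_m+b_N-(S_N-S_{N-H})+H\theta_{m-1}=H\bar u_m+O_p(\sqrt H).$$
Thus $t_{m-1}\lambda_{m-1}^2=H\bar u_m^2+O_p(\sqrt{\ln N})$. Summing (15) gives
$$\|\bar u\|^2\ge\Omega+\sum\frac{(c_jD_j-h_jw_j)^2}{t_j}+2\sum\lambda_{j-1}c_jD_j-o_p(\ln N).$$
Since $\sum h_j\lambda_{j-1}^2\le2\|\bar u\|^2+2\Omega$, the martingale term is $O_p((\ln N+\Omega)^{2/3})$ by Lemma 7(a). It follows that $\Omega=O_p(\ln N)$, and then that the martingale term is $o_p(\ln N)$.

By (7), $\sum h_j^2w_j^2/t_j\le K\delta\Omega=o_p(\ln N)$. Using (17), we conclude that
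$$\|\bar u\|^2\ge\Omega+\ln\nu-o_p(\ln N).\tag{23}$$

**Bounding the Cost of a Nonnegative Battery.** Fix $\vartheta\in(0,1)$. We shift the battery away from zero by setting
$$\rho_j=\sqrt{\tau_j}/t_j,\qquad\tilde\beta_j=\beta_j+\vartheta\rho_j>0,\qquad\tilde w_j=w_j-\vartheta t_j(\rho_j-\rho_{j-1})/h_j.$$
As a function of time, $\rho$ has derivative $1/(2t\sqrt\tau)$. Hence $|\tilde w_j-w_j|\le K\vartheta/\sqrt{\tau_j}$. Also $\sum h_j/\tau_j\le K\ln N$. Therefore $\tilde\Omega=\sum h_j\tilde w_j^2$ satisfies
$$\big|\tilde\Omega^{1/2}-\Omega^{1/2}\big|\le K\vartheta\sqrt{\ln N},\tag{24}$$
with $K$ independent of $\vartheta$.

Let $z_j=t_j\tilde\beta_{j-1}$, which is predictable. Because the battery is nonnegative, $z_j\ge\vartheta\sqrt{\tau_j}/2$. Thus $h_j/z_j^2\le K\delta/\vartheta^2$ and $\sum h_j/z_j^2\le K\vartheta^{-2}\ln N$. By (14),
$$\tilde\beta_j/\tilde\beta_{j-1}=1+x_j,\qquad x_j=(D_j-h_j\tilde w_j)/z_j.$$

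For all $x>-1$,
$$\ln(1+x)\le x-\tfrac{1-\vartheta}2\min\{|x|,\vartheta\}^2.\tag{25}$$
For $|x|\le\vartheta$, this follows from $\ln(1+x)\le x-x^2/2+x^3/3$. It extends to all $x>-1$ because $x-\ln(1+x)$ increases as $x$ moves away from zero.

The Euclidean distance between the vectors $(\min\{|x_j|,\vartheta\})_j$ and $(|D_j|/z_j)_j$ is at most
$$\Big(\sum h_j^2\tilde w_j^2/z_j^2\Big)^{1/2}+\Big(\vartheta^{-1}\sum|D_j|^3/z_j^3\Big)^{1/2}.$$
The first sum is $O_p(\delta\ln N)$, and the second is $O_p(\sqrt\delta\ln N)$ by (16). Since $\delta\to0$, Lemma 7(b) gives
$$\sum\min\{|x_j|,\vartheta\}^2=\sum h_j/z_j^2+o_p(\ln N).$$
Lemma 7(a) gives $\sum D_j/z_j=o_p(\ln N)$. Summing (25) and completing the square, we find
$$\ln\frac{\tilde\beta_{m-1}}{\tilde\beta_1}\le\sum h_j\Big(-\frac{\tilde w_j}{z_j}-\frac{1-\vartheta}{2z_j^2}\Big)+o_p(\ln N)\le\frac{\tilde\Omega}{2(1-\vartheta)}+o_p(\ln N).\tag{26}$$

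After the first frame, the battery is at most $S_H+\mu H=O_p(H)$, so $\tilde\beta_1=O_p(H/N)$. At the other end, $\tilde\beta_{m-1}\ge\vartheta/(2\sqrt H)$. The left side of (26) is therefore at least $\ln N-o_p(\ln N)$.

Using (24) and letting $\vartheta\to0$ gives $\Omega\ge2\ln N-o_p(\ln N)$. Together with (23), this proves the lemma. ∎

## VII. Concluding Remarks and Future Work

For nonconstant block i.i.d. arrivals with finite third moment and $\omega(1)=L=o(n)$, we have determined the first three terms of $\ln M^*_{n,\varepsilon}$. The third term combines the cost of keeping the battery nonnegative with the cost of not knowing the total harvest. The latter vanishes at this order when $L\ge\sqrt n$.

Our reduction to power control requires $L\to\infty$, and the control analysis requires $n/L\to\infty$. The theorem therefore does not give the exact logarithmic term for constant $L$, and it does not cover $L$ proportional to $n$. It would also be interesting to know whether the remainder in (3) is $O(L)$ when $L$ grows polynomially.

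## Appendix A: Proof of Lemma 5

Choose an orthogonal matrix, measurably in $X^n$, that maps $X^n$ to $\|X^n\|n^{-1/2}(1,\dots,1)$. Let $Z'$ be the image of $Z^n$. It is standard normal and independent of $(W,E^n,X^n,a)$, and we use it to define $\zeta$. With $Z^*=n^{-1/2}\sum_iZ'_i$, expanding the densities gives
$$\frac{\imath_0-n\mathrm C(P)}{\alpha L}=G-b^X+\frac{2(\|X^n\|-\sqrt{nP})Z^*}{\sigma L}.$$
Moreover,
$$\big|\|X^n\|-\sqrt{nP}\big|\le\sigma L(|S_N|+b^X)/\sqrt{nP}.$$
By the Berry–Esseen theorem, both $|Z^*|$ and $|S_N|/\sqrt N$ are at most $\sqrt{2\ln N}$ with probability $1-O(N^{-1/2})$. The term containing $Z^*$ is then $o(1)(\ln N+b^X)$.

Next put $\chi_i=\frac1{2(1+P)}-\frac1{2(1+q_i)}$, which is constant on frames. Then
$$\imath_0-\imath_a=\sum_i\big[\chi_i(1+P)-\mathrm C(q_i)+\mathrm C(P)\big]+\sum_i\chi_i(X_i^2-P)+\sum_i\chi_i(2X_iZ_i+Z_i^2-1).$$
By (11) and Taylor's theorem, the first sum is $-(1+o(1))\alpha^2L\|a\|^2$. Also $\chi_i=(1+o(1))2\alpha^2a_k/\sigma$ in block $k$, so the second sum is
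$$2\alpha^2L\big(\langle a,\bar u^X\rangle+o(1)\|a\|\|\bar u^X\|\big).$$
Finally, $\sum\chi_i^2\le KL\ln N$ and $\sum\chi_i^2X_i^2\le KL(\ln N+\|a\|\|\bar u^X\|)$. Condition on $(X^n,a)$. By (10) and the Gaussian tail bound, the third sum has magnitude at most $K\sqrt L(\ln N+\|a\|\|\bar u^X\|)$ with probability $1-O(1/N)$. Dividing by $\alpha L$ proves the lemma. ∎

## Appendix B: Proof of Lemma 6

The Berry–Esseen theorem gives $\Pr\{S_{N+\nu}\in I_R\}=\Theta(\pi_N)$. Given either half of the increments, this event has probability at most $K\pi_N$ by (6). This proves (a).

For (b), fix $y\ge1$. Chebyshev's inequality and (6) give
$$\Pr\{|\zeta|>y\sqrt\nu,\ G\in I_R\}\le Ky^{-2}\pi_N.$$
Let $J$ be an interval of length $2R\ln N$ that meets $[-y\sqrt\nu,y\sqrt\nu]$. Then $\Pr\{\zeta\in J\}\le K|J|/\sqrt\nu$. This is trivial if $s\le\ln N$, and otherwise it follows from the Berry–Esseen theorem for $\zeta$.

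Since $|J|\to\infty$ and $|J|\le2R\sqrt\nu$, the same theorem gives $\Pr\{S_{N+\nu}-S_N\in J\}\ge|J|/(K_y\sqrt\nu)$ for a constant $K_y$. Condition on $(W,\xi_1,\dots,\xi_N)$ and take $J=I_R-S_N$. We obtain
$$\Pr(\mathcal E\cap\{G\in I_R\})\le K\big(K_y\mathbb Q(\mathcal E)+y^{-2}\big)\pi_N.$$
Let $N\to\infty$ and then $y\to\infty$. ∎

## Appendix C: Proof of Lemma 7

For $f(x)\in\{x,x^2,|x|^3\}$, consider
$$\max_{k<N}\Big|T_k^{-1}\sum_{i>k}f(\xi_i)-\mathbb E[f(\xi_1)]\Big|.$$
Splitting the sums at $N/2$ bounds this by two half-functions. Both tend to zero in probability by the strong law of large numbers, because $T_k\ge\nu\to\infty$. By Lemma 6(a), the maximum is $o_p(1)$.

Given $\mathcal G_{j-1}$, the variable $D_j$ is a centered sum of $h_j$ samples drawn without replacement. Its conditional variance $\varsigma_j$ is the population variance times $h_j(T_{j-1}-h_j)/(T_{j-1}-1)$. Thus $\varsigma_j=(1+o_p(1))h_j$ uniformly in $j$.

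The expectation of a convex function of such a sum is at most its value under sampling with replacement [17, Th. 4]. Hence
$$\mathbb E_{\mathbb Q}\big[|D_j|^3\mid\mathcal G_{j-1}\big]\le Kh_j^{3/2}$$
whenever the third absolute moment of the population is at most $\mathbb E|\xi_1|^3+1$. Set $v_j=0$ when this predictable condition fails. With $\mathbb Q$-probability tending to one, no weight changes.

For (a), let $H_j=1+\sum_{i\le j}h_iv_i^2$. The martingale $\sum v_jD_j/H_j^{2/3}$ has second moment at most $K\int_1^\infty x^{-4/3}dx$. Its maximum modulus is $O_p(1)$ by Doob's inequality. Summation by parts gives (a).

For (b), also set $v_j=0$ once $\sum_{i\le j}h_iv_i>(\ln N)^{5/4}$. Again, no weight changes with probability tending to one. Martingale differences $d_j$ satisfy $\mathbb E|\sum d_j|^{3/2}\le2\sum\mathbb E|d_j|^{3/2}$ [18]. Therefore
$$\mathbb E_{\mathbb Q}\Big|\sum v_j(D_j^2-\varsigma_j)\Big|^{3/2}\le K\,\mathbb E_{\mathbb Q}\sum(h_jv_j)^{3/2}\le K(\ln N)^{5/4}.$$
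The sum on the left is thus $o_p(\ln N)$, which proves (b). ∎

## Appendix D: Proof of Lemma 8

**Part (a).** Let $l\le k$ be the last time with $b_l\le\sqrt{t_l}$. It exists because $b_0=0$. For $l<i\le k$, the positive part in (18) is inactive, so
$$\beta_i=\beta_{i-1}+(g_{i-1}-\hat\theta_{i-1}+\xi_i)/t_i.$$
Here $g_l\le1$, $g_{i-1}\le t_i^{-1/2}$ for $i>l+1$, and $|\hat\theta_{i-1}|\le At_i^{-1/2}$. Therefore
$$\beta_k\le\frac K{\sqrt{t_k}}+2\max_{l\le k}\Big|\sum_{i\le l}\frac{\xi_i}{t_i}\Big|.$$
Split the sum at $N/2$. By the Doob and Marcinkiewicz–Zygmund inequalities, each resulting maximum has $L^3$ norm at most $K(\sum_{i\le k}t_i^{-2})^{1/2}\le K/\sqrt{t_k}$.

**Parts (b) and (c).** For each starting time $k_*\in\{0,N/2\}$, define a comparison process $\underline b$. It starts from $\underline b_{k_*}=0$ and follows (18), with $\beta$ and $g$ computed from $\underline b$ and with $\hat\theta_k$ replaced by $A/\sqrt{T_k}$.

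The map $b\mapsto b-b/t+1/(b+B)$ is increasing on $[0,\infty)$ for $t\ge2$. By induction, $\underline b_k\le b_k$ for $k_*\le k<N$. Hence $g_k\le1/y_k$, where $y_k=\underline b_k+B$. Using the first process for $k<N/2$ and the second for $k\ge N/2$ produces half-functions. It remains to bound $\sum y_k^{-2}$ and $\sum y_k^{-5/2}$.

Let $f_0(y)=\ln y$ and $f_{1/2}(y)=-2y^{-1/2}$. For $p\in\{0,\frac12\}$ and $x\ge-1/50$, Taylor's theorem gives
$$f_p(y(1+x))-f_p(y)\ge y^{-p}(x-0.8x^2).$$
Suppose that $t=t_k\ge100$. Write $y=y_k$ and $d=1/y-\underline b_k/t-A/\sqrt{T_k}$. Then $y_{k+1}\ge y(1+x)$ with $x=(\xi_{k+1}+d)/y\ge-1/50$. Writing $\mathbb E_k$ for expectation given $\xi_1,\dots,\xi_k$, we get
$$\mathbb E_k[f_p(y_{k+1})]-f_p(y)\ge y^{-2-p}(yd-0.8-0.8d^2).$$

Note that $yd\ge1-y^2/t-Ay/\sqrt t$. If $y\le\sqrt t/(50A)$, then $yd\ge0.97$ and $0\le d\le0.01$, so the last bracket is at least $0.1$. If $y>\sqrt t/(50A)$, it is at least $0.1-Ky^2/t$. In both cases,
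$$\mathbb E_k[f_p(y_{k+1})]-f_p(y_k)\ge0.1\,y_k^{-2-p}-Kt_k^{-1-p/2}.\tag{27}$$
The times with $t_k<100$ contribute at most a constant to the sums of interest.

For $p=1/2$, the function $f_p$ is bounded on $[B,\infty)$ and $\sum t_k^{-5/4}\le K$. Summing (27) proves (c).

For $p=0$, the process $y$ grows by at most $|\xi_i|+1$ in step $i$. Jensen's inequality gives $\mathbb E_k[\ln(y_l/y_k)]\le K\ln N$ for $l\ge k$. Summing (27) from time $k$ therefore yields $\mathbb E_k\sum_{i\ge k}y_i^{-2}\le K\ln N$. It follows that
$$\mathbb E\Big(\sum_ky_k^{-2}\Big)^2\le2\,\mathbb E\Big[\sum_ky_k^{-2}\,\mathbb E_k\sum_{i\ge k}y_i^{-2}\Big]\le K\ln^2N,$$
which proves (b). ∎
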